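\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{AsmC}{Assumption C}
\newtheorem*{AsmJ}{Assumption J}
\newcommand{\I}{\mathbb{I}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Minimax Rates in Estimating a Threshold and Testing Continuity under Gaussian Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-regime linear regression on a single threshold variable that is observed with Gaussian error. The standard deviation $s$ of the error is known, and is fixed or vanishes as a power of the sample size $n$. We assume independent data, homoscedastic regression errors, a slope change bounded away from zero, and an unknown H\"older design density that is bounded below around the threshold. We find the minimax rates, logarithms included, for locating a kink, a jump and a threshold of unknown type, and for testing continuity. A kink is always located at the root-$n$ rate. For fixed $s>0$ and no smoothness of the density, the other three rates are $(\log n)^{-3/2}$, so the usual ranking of kinks and jumps is reversed. The cube-root rate of the error-free model survives if and only if $s=O(n^{-1/3})$.
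\end{abstract}

\noindent JEL Classification: C12, C13, C14, C24.

\noindent Keywords: Continuity Test, Deconvolution, Kink, Measurement Error, Minimax Rate, Unknown Threshold.

\section{\textbf{INTRODUCTION}}

Threshold regression lets the coefficients of a linear model change when a covariate crosses an unknown level; see Tong (1990) and Hansen (2000). How precisely that level can be located depends on whether the regression function jumps there or only bends. A jump is located at rate $n^{-1}$ (Korostelev, 1987; Chan, 1993). A kink is located at rate $n^{-1/2}$ if continuity is imposed (Feder, 1975; Chan and Tsay, 1998; Hansen, 2017), but unrestricted least squares attains only $n^{-1/3}$ (Hidalgo \textit{et al.}, 2019). Chen (2021) shows that $n^{-1/3}$ is the minimax rate when the type is unknown. Our starting point is Hidalgo, Lee, Lee and Seo (2022), who obtain a cube-root lower bound for random designs and are led by it to a test of continuity.

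These results take the threshold variable as observed. In applications it is often a proxy, such as a historical debt ratio, a reported income or an estimated factor. If the proxy contains Gaussian noise, the regression on the proxy is infinitely differentiable whether the underlying model has a kink or a jump. It is then unclear whether continuity can be tested at all, and which of the three rates above survive.

This paper answers both questions with matching upper and lower bounds. In our model the threshold variable is the only regressor, the data are independent, the regression errors are homoscedastic, and the change in slope is bounded away from zero. The measurement error is $\mathcal N(0,s^2)$ with known $s=s_0n^{-\varphi}$, $\varphi\geq0$. The latent variable has an unknown density on the real line, with H\"older smoothness $\gamma\geq0$ and bounded below around the threshold. With
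\[
h_n=s\,(\log n)^{-3/2},
\]
the minimax rates in probability are
\begin{equation}\label{rates}
\begin{array}{ll}
\text{locating a kink:} & r_0=n^{-1/2},\\[2pt]
\text{locating a jump:} & r_1=n^{-1}+(s/n)^{1/2}+h_n^{1+\gamma},\\[2pt]
\text{testing continuity:} & r_2=n^{-1/3}+(s/n)^{1/4}+h_n^{1+\gamma/2},\\[2pt]
\text{locating a threshold of unknown type:} & r_3=n^{-1/3}+(s^3/n)^{1/6}+h_n^{1+\gamma/3}.
\end{array}
\end{equation}
The rate for testing is the order of the smallest jump that can be told from a kink.

At $s=0$ we recover the classical estimation rates. For fixed $s>0$, a kink is still located at the parametric rate, whereas a jump is located only at a logarithmic rate, even when both regression lines are known. Knowledge of continuity is therefore worth far more than in the error-free model. The power of the logarithm is also unusual. Gaussian deconvolution resolves a function on the scale $(\log n)^{-1/2}$ (Carroll and Hall, 1988; Fan, 1991), and $h_n$ is finer by a full factor of $\log n$.

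Several strands of earlier work are close to ours. K\"uchenhoff and Carroll (1997) study continuous segmented regression with a mismeasured covariate. Taupin (2001) and Butucea and Taupin (2008) give upper bounds for nonlinear errors-in-variables models with an unknown design density. Lee \textit{et al.} (2021) find a phase transition for least squares when the threshold index is built from estimated factors. Davezies and Le Barbanchon (2017) and Pei and Shen (2017) treat regression discontinuity designs with a noisy running variable and a known cutoff. Neumann (1997), Goldenshluger \textit{et al.} (2006) and Boysen and Munk (2008) locate a jump of a signal seen through a convolution. Goldenshluger and Tsybakov (2004) and Brunel \textit{et al.} (2021) estimate the edge of a support from noisy data. To our knowledge, the rates $r_1$, $r_2$ and $r_3$ under measurement error are new.

Section \ref{sec:model} gives the assumptions. Section \ref{sec:est} constructs a confidence set, derives an estimator from it, and presents the lower bounds. Section \ref{sec:test} uses the same set to test continuity. Section \ref{sec:known} shows that the logarithmic terms are due to the unknown design density. All proofs are in the Appendix.

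\section{\textbf{MODEL AND ASSUMPTIONS}}\label{sec:model}

We observe $(Y_i,W_i)$, $i=1,\dots,n$, with $n\geq3$ and
\begin{equation}\label{model}
Y_i=\beta_1+\beta_2Q_i+(\delta_1+\delta_2Q_i)\I\{Q_i>\tau\}+U_i,\qquad W_i=Q_i+sV_i .
\end{equation}
The threshold variable $Q_i$ is latent and has density $f$.

\medskip
\noindent\textbf{Notation}. Let $\alpha=(\beta_1,\beta_2,\delta_1,\delta_2)$ and $\theta=(\alpha,\tau)$. Write
\[
L(q)=\beta_1+\beta_2q,\qquad D(q)=\delta_1+\delta_2q,\qquad g(q)=L(q)+D(q)\I\{q>\tau\}.
\]
The size of the jump is $a=D(\tau)$. For $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$, the H\"older norm on $\mathbb R$ is
\[
\|f\|_{(\gamma)}=\max_{i\leq\ell}\|f^{(i)}\|_\infty+\sup_{x\neq y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{\gamma-\ell}},
\]
and $\|f\|_{(0)}=\|f\|_\infty$. The $\mathcal N(0,t^2)$ density is $\phi_t$, with $\phi=\phi_1$. The unit mass at $x$ is $\epsilon_x$, and $*$ denotes convolution.

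\begin{assumption}\label{A1}
The vectors $(Q_i,U_i,V_i)$ are independent and identically distributed. The variable $V_i$ is standard normal and independent of $(Q_i,U_i)$. For an unknown constant $\sigma^2$,
\[
E(U_i|Q_i)=0,\qquad E(U_i^2|Q_i)=\sigma^2,\qquad E(U_i^4|Q_i)\leq H .
\]
The scale $s=s_0n^{-\varphi}$ is known, with $s_0\in[0,1]$ and $\varphi\geq0$.
\end{assumption}

\begin{assumption}\label{A2}
The parameter $\theta$ lies in $\Theta=\{\alpha\in[-B,B]^4,\ |\delta_2|\geq\kappa,\ \tau\in\mathbb T\}$, where $\kappa>0$ and $\mathbb T\subset(0,1)$ is a closed interval of positive length. The density $f$ lies in the class $\mathcal F$ of densities on $\mathbb R$ with $\|f\|_{(\gamma)}\leq H$ and $f\geq\underline f$ on $[0,1]$.
\end{assumption}

The two types of threshold are described by the following conditions, in which $a_0>0$ is fixed.

\begin{AsmC}
$a=0$.
\end{AsmC}

\begin{AsmJ}
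$|a|\geq a_0$.
\end{AsmJ}

Let $\mathcal P$ be the class of laws satisfying Assumptions \ref{A1} and \ref{A2}. Let $\mathcal P_C$ and $\mathcal P_J$ be the subclasses that also satisfy Assumptions \textbf{C} and \textbf{J}, respectively.

To rule out degenerate classes, we take $B\geq a_0+\kappa$, $0<\underline f<1$ and $H>\max\{3,\|f_*\|_{(\gamma)}\}$. Here $f_*$ is a fixed smooth positive density that equals a constant $c_*>\underline f$ on $[0,1]$ and a multiple of $\exp(-|q|)$ outside a bounded set. The constants that define the classes are treated as known.

We also fix an error probability $\eta\in(0,1/4)$. The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities above, including $s_0$, $\varphi$ and $\eta$. We write $x_n\asymp y_n$ if $cy_n\leq x_n\leq Cy_n$ for all large $n$.

\section{\textbf{ESTIMATORS AND RISK BOUND}}\label{sec:est}

This section determines the three estimation rates in (\ref{rates}). We first show that any two parameter values that fit the data are close to each other. We then exhibit pairs at the same distance that no procedure can separate.

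\subsection{Estimators}

Collect the unknowns in $\xi=(\theta,\sigma^2,f)\in\Xi=\Theta\times[0,H]\times\mathcal F$. We call $\xi$ continuous if $a=0$. The conditional moments $E(Y_i^j|Q_i=q)$, $j=0,1,2$, are
\[
\mu_0=1,\qquad\mu_1=g,\qquad\mu_2=g^2+\sigma^2 .
\]
For an interval $I$, define a sample moment and its value under $\xi$ by
\[
\widehat\nu_j(I)=\frac1n\sum_{i=1}^n\frac{Y_i^j\,\I\{W_i\in I\}}{1+W_i^2},\qquad
\nu_j(I;\xi)=\int\mu_j(q)\,E\left[\frac{\I\{q+sV_1\in I\}}{1+(q+sV_1)^2}\right]f(q)\,dq .
\]
We compare the two on all intervals, with a tighter tolerance near the candidate threshold. Put
\[
b_1=\max\{s,n^{-1}\},\qquad b_2=b_3=\max\{s,n^{-1/3}\},
\]
\[
\varrho(d)=\min\Big\{1,\ b_1^{1/2}(1+d/b_1)^{3/4},\ b_2^{1/2}(1+d/b_2)^{3/4}\Big\}.
\]
The function $\varrho$ is nondecreasing and satisfies
\begin{equation}\label{rho}
\varrho(xt)\leq x\varrho(t)\quad(x\geq1),\qquad\varrho(t)\geq t\quad(0\leq t\leq1).
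\end{equation}
With $d(I,\tau)=\sup_{w\in I}|w-\tau|$, the criterion and the confidence set are
\[
\mathbb S_n(\xi)=n^{1/2}\max_{j=0,1,2}\ \sup_I\frac{|\widehat\nu_j(I)-\nu_j(I;\xi)|}{\varrho(d(I,\tau))},\qquad
\mathcal C_n=\{\xi\in\Xi:\mathbb S_n(\xi)<M\}.
\]
Here $M=C_0/\eta$, and $C_0$ is the constant of Lemma \ref{lem:max}.

\begin{proposition}\label{prop:upper}
(a) Under Assumptions \ref{A1} and \ref{A2}, the true $\xi$ belongs to $\mathcal C_n$ with probability at least $1-\eta$.

(b) For every sample and any $\xi,\wt\xi\in\mathcal C_n$, we have $\|\alpha-\wt\alpha\|\leq Cn^{-1/2}$. Moreover $|\tau-\wt\tau|\leq Cr_k$ in each of the following cases:
\begin{center}
\begin{tabular}{ll}
$k=0$: & both are continuous;\\
$k=1$: & at least one has $|a|\geq a_0$;\\
$k=2$: & at least one is continuous;\\
$k=3$: & no restriction.
\end{tabular}
\end{center}
\end{proposition}

Our estimator $\widehat\tau$ is the threshold of a continuous element of $\mathcal C_n$ if there is one, and of any element otherwise. If $\mathcal C_n$ is empty, we set $\widehat\tau=\min\mathbb T$. Choosing the simplest member of a confidence set follows Donoho (1988) and Davies and Kovac (2001).

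The choice can be made measurably. With the $L^1$ metric for $f$, the space $\Xi$ is separable and $\mathbb S_n$ is a continuous function on it. We take the first point with $\mathbb S_n<M$ in a fixed dense sequence of $\{\xi\in\Xi:a=0\}$ or, failing that, of $\Xi$.

Two ideas underlie Proposition \ref{prop:upper}. First, the graph of $g$ lies on the conic $(y-L(q))(y-L(q)-D(q))=0$, wherever the threshold is. This gives moment conditions that involve neither $\tau$ nor $f$, as in the adjusted least squares fitting of conics (Kukush \textit{et al.}, 2004; Shklyar, 2016). They determine the two lines, and hence their intersection, at the root-$n$ rate. The intersection is the threshold only under continuity.

Second, $(g-L)f$ vanishes identically on one side of the threshold. A function used to probe it needs to be concentrated only on the other side. Such one-sided functions can be much narrower than a deconvolution kernel with the same variance. This is the source of the exponent $3/2$.

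\subsection{Risk Bound}

For a class $\mathcal Q\subset\mathcal P$, define the minimax error at level $\eta$ by
\[
\mathcal R_n(\mathcal Q)=\inf\Big\{r>0:\ \sup_{P\in\mathcal Q}P\{|\check\tau-\tau|>r\}\leq\eta\ \text{ for some estimator }\check\tau\Big\}.
\]
Let $P^n$ denote the law of the observed sample under $P$, and let $d_{TV}$ be the total variation distance.

\begin{proposition}\label{prop:lower}
For each $k\in\{0,1,2,3\}$ and all large $n$, there are $P,\wt P\in\mathcal P$, with standard normal regression errors independent of $Q_i$, such that
\[
d_{TV}(P^n,\wt P^n)\leq1/4\qquad\text{and}\qquad\wt\tau-\tau\geq cr_k .
\]
Both laws are in $\mathcal P_C$ if $k=0$, and both are in $\mathcal P_J$ if $k=1$. If $k=2$, then $P\in\mathcal P_C$ and $\wt a=\kappa(\wt\tau-\tau)$. For $k\geq1$ the two laws have the same $\alpha$, which does not depend on $n$.
\end{proposition}

Together the two propositions give the estimation rates.

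\begin{theorem}\label{th:est}
For the classes of Section \ref{sec:model}, and for every $\gamma\geq0$, $s_0\in[0,1]$ and $\varphi\geq0$,
\[
\mathcal R_n(\mathcal P_C)\asymp r_0,\qquad\mathcal R_n(\mathcal P_J)\asymp r_1,\qquad\mathcal R_n(\mathcal P)\asymp r_3 .
\]
At the given level $\eta$, the estimator $\widehat\tau$ attains all three rates.
\end{theorem}

Suppose that $s_0>0$. The rate $n^{-1}$ for a jump survives exactly when $\varphi\geq1$, and the cube-root rate survives exactly when $\varphi\geq1/3$. A jump is harder to locate than a kink exactly when $\varphi<1/(2+2\gamma)$. The terms containing $h_n$ dominate $r_1$ when $\varphi<1/(1+2\gamma)$, and they dominate $r_2$ and $r_3$ when $\varphi<1/(3+2\gamma)$.

The hardest pair of models also changes. Hidalgo \textit{et al.} (2022) compare a kink with a small jump. With measurement error that comparison yields only $r_2$. The rate $r_3$ comes from two small jumps of opposite sign.

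\begin{remark}
By Markov's inequality, the lower bounds also hold for the $\ell_1$-risk. They remain valid in any larger model, for instance one with further regressors, heteroscedasticity or serial dependence. The upper bounds are statements at a fixed probability level, and we do not claim them for the $\ell_1$-risk. The densities in Proposition \ref{prop:lower} are continuous and have exponential tails, so classes with a prescribed bounded support are not covered by the lower bounds.
\end{remark}

\section{\textbf{TESTING CONTINUITY}}\label{sec:test}

We now test $H_0:a=0$ against $H_1:a\neq0$ within $\mathcal P$. The hypothesis concerns the regression on the latent $Q_i$. For $s>0$, the regression on $W_i$ does not follow a threshold model, so the theory for the quasi-likelihood ratio test of Hidalgo \textit{et al.} (2022) does not apply to $(Y_i,W_i)$.

\subsection{Continuity Test}

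The test statistic is
\[
T_n=\inf\{\mathbb S_n(\xi):\xi\in\Xi,\ a=0\},
\]
and we reject $H_0$ if $T_n\geq M$. Equivalently, we reject when $\mathcal C_n$ has no continuous element.

\begin{theorem}\label{th:test}
(a) For every $n\geq3$, the test has size at most $\eta$ over $\mathcal P_C$. Its power is at least $1-\eta$ against every law in $\mathcal P$ with $|a|\geq Cr_2$.

(b) For all large $n$, any test of size at most $\eta$ over $\mathcal P_C$ has power below $1/2$ against some law in $\mathcal P$ with $|a|\geq cr_2$.
\end{theorem}

Continuity is thus testable at every noise level that we consider. When $\gamma>0$, $s_0>0$ and $\varphi<1/3$, we have $r_2/r_3\to0$. Testing continuity is then strictly easier than locating a threshold of unknown type, although the two rates coincide without measurement error.

\subsection{Confidence Sets without Knowledge of the Type}

The rate $r_2$ also governs inference at a kink when coverage must hold for both types of threshold. Let $\widehat{\mathbb T}_n$ be the set of thresholds of the elements of $\mathcal C_n$. Write $\mathcal Q_1=\mathcal P_J$, $\mathcal Q_2=\mathcal P_C$ and $\mathcal Q_3=\mathcal P$.

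\begin{theorem}\label{th:cs}
Let $k\in\{1,2,3\}$. Under every law in $\mathcal Q_k$, with probability at least $1-\eta$, the set $\widehat{\mathbb T}_n$ contains $\tau$ and has diameter at most $Cr_k$.

Conversely, take any confidence set for $\tau$ with coverage at least $1-\eta$ over $\mathcal P$. For all large $n$, there is a law in $\mathcal Q_k$ under which its diameter is at least $cr_k$ with probability greater than $1/4$.
\end{theorem}

\section{\textbf{KNOWN DESIGN DENSITY}}\label{sec:known}

The last terms of $r_1$, $r_2$ and $r_3$ arise because a shift of the threshold can be masked by a change in $f$. They disappear when $f$ is known.

\begin{theorem}\label{th:known}
Fix a Lipschitz density $f\in\mathcal F$, and replace $\mathcal F$ by $\{f\}$ in the classes and in the procedures. Then Theorems \ref{th:est}--\ref{th:cs} hold with the terms containing $h_n$ deleted from (\ref{rates}). The constants may also depend on the Lipschitz constant of $f$.
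\end{theorem}

For fixed $s>0$, the rates become $n^{-1/2}$ for a threshold of either known type, $n^{-1/4}$ for the continuity test, and $n^{-1/6}$ for a threshold of unknown type. The first agrees with the rate that Boysen and Munk (2008) obtain for a convolved step function.

\section{\textbf{CONCLUSION}}

We have determined how Gaussian error of known variance in the threshold variable affects the estimation of a threshold and the testing of continuity in model (\ref{model}). The two regression lines remain estimable at the parametric rate. The difficulty lies in finding where the data pass from one line to the other, and continuity removes it by placing that point at their intersection.

Our procedures serve to establish the rates. The critical value $M$ is conservative, and a calibrated version would be needed in practice. It may help that $\mathbb S_n$ is convex in $f$ for fixed $(\theta,\sigma^2)$. We leave open the rates under unknown $s$, under heteroscedasticity of unknown form, and with additional regressors.

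\appendix

\section{\textbf{PROOFS OF MAIN THEOREMS}}

\subsection{\textbf{Proof of Proposition \ref{prop:upper}}}

Part (a) follows from Lemma \ref{lem:max} and Markov's inequality. For part (b), label the two elements so that $\Delta=\wt\tau-\tau\geq0$. A tilde marks every object built from $\wt\xi$. The argument is deterministic, and all $O(\cdot)$ terms are uniform.

\medskip
\noindent\emph{Step 1: the regression lines.} Lemma \ref{lem:probe} with $t=1$ gives
\begin{equation}\label{mom}
\int q^i e^{-q^2/8}(\mu_jf-\wt\mu_j\wt f)\,dq=O(n^{-1/2}),\qquad 0\leq i\leq7,\quad j=0,1,2 .
\end{equation}
Put $S=2L+D$ and $\Pi=L(L+D)-\sigma^2$. Since $(g-L)(g-L-D)=0$, we have $\mu_2-S\mu_1+\Pi=0$, and likewise for $\wt\xi$. In particular $\mu_2-\wt S\mu_1+\wt\Pi=(S-\wt S)g-(\Pi-\wt\Pi)$. Hence (\ref{mom}) implies
\begin{equation}\label{iv}
\int q^ie^{-q^2/8}\big\{(S-\wt S)g-(\Pi-\wt\Pi)\big\}f\,dq=O(n^{-1/2}),\qquad0\leq i\leq5 .
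\end{equation}

Consider the linear map that sends polynomials $(p_1,p_2)$, of degrees at most one and two, to the six numbers $\int q^ie^{-q^2/8}(p_1g-p_2)f\,dq$. We claim that it is injective. The function $p_1g-p_2$ is a polynomial of degree at most two on each side of $\tau$, so it changes sign at most five times. There is therefore a nonzero polynomial $\pi$ of degree at most five with $\pi\cdot(p_1g-p_2)\geq0$ almost everywhere. If the six numbers vanish, it follows that $p_1g=p_2$ almost everywhere on $[0,1]$. Then $p_1L=p_2=p_1(L+D)$ as polynomials, so $p_1=p_2=0$.

This argument uses only $\underline f\,\I_{[0,1]}\leq f\leq H$. The set of such functions is weak-$*$ sequentially compact, and $\Theta$ is compact. The entries of the map are jointly sequentially continuous in $(\theta,f)$, because $\theta\mapsto q^ie^{-q^2/8}g$ is continuous in $L^1$. The smallest singular value of the map is thus bounded away from zero. By (\ref{iv}), the coefficients of $S-\wt S$ and $\Pi-\wt\Pi$ are $O(n^{-1/2})$.

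Now $S^2-4\Pi=D^2+4\sigma^2$, whose coefficients of $q^2$ and $q$ are $\delta_2^2$ and $2\delta_1\delta_2$. As $|\delta_2|,|\wt\delta_2|\geq\kappa$, we obtain $\wt D=\pm D+O(n^{-1/2})$ coefficientwise.

Suppose that the sign is negative. Then the two lines are interchanged, so
\[
g-L-D=-D\,\I\{q\leq\tau\},\qquad\wt g-L-D=-D\,\I\{q>\wt\tau\}+O\big(n^{-1/2}(1+|q|)\big).
\]
Integrate $(g-L-D)f-(\wt g-L-D)\wt f$ against $(q-\tau)De^{-q^2/8}$. By (\ref{mom}),
\[
\int(q-\tau)D^2e^{-q^2/8}\big(\wt f\,\I\{q>\wt\tau\}-f\,\I\{q\leq\tau\}\big)dq=O(n^{-1/2}).
\]
The integrand is nonnegative, and its integral over $[0,\tau]$ is at least $c$. This is impossible for large $n$. Since $\Theta$ is bounded, $\|\alpha-\wt\alpha\|\leq Cn^{-1/2}$ for all $n$. Case $k=0$ follows, because a continuous element has $\tau=-\delta_1/\delta_2$.

\medskip
\noindent\emph{Step 2: an inequality for $\Delta$.} We may assume $\Delta>0$. From now on $(L,D)$ may be the lines of either element. In cases $k=1,2$ we take them from the element that satisfies the stated restriction. Let $m=\max_{[\tau,\wt\tau]}|D|$, so that $\kappa\Delta/2\leq m\leq2B$. Let $p=2$, or let $p=1$ if $D$ does not change sign on $[\tau,\wt\tau]$.

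We claim that for $\max\{s,\Delta\}\leq t\leq1$, $0<\zeta\leq1$ and $h=\zeta t$,
\begin{equation}\label{key}
m^p\Delta\leq C(m+h)^ph^{1+\gamma}+CA_\zeta(m+t)^{p-1}\varrho(t)n^{-1/2},
\end{equation}
where $A_\zeta=\exp(C_1\zeta^{-2/3})$ is the bound in Lemma \ref{lem:edge}.

Let $G$ be the function of that lemma. Put $G_t(q)=G((q-\wt\tau)/t)$ and $\psi=D^{p-1}G_t$. For complex $z$,
\[
|D(\wt\tau+tz)|\leq C(m+t)(1+|z|),\qquad|L(\wt\tau+tz)|\leq C(1+|z|).
\]
So Lemma \ref{lem:probe} applies to both $\psi$ and $L\psi$, with $A=CA_\zeta(m+t)^{p-1}$. Using it with $j=1$ and $j=0$, respectively, gives
\[
\Big|\int\psi\,\{(g-L)f-(\wt g-L)\wt f\}\,dq\Big|\leq CA\varrho(t)n^{-1/2}.
\]
Replace $g-L$ by $D\I\{q>\tau\}$ and $\wt g-L$ by $D\I\{q>\wt\tau\}$. By Step 1, this changes the integral by at most $Cn^{-1/2}\int|\psi|(1+|q|)dq\leq CAtn^{-1/2}$. In view of (\ref{rho}),
\begin{equation}\label{split}
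\Big|\int_\tau^{\wt\tau}D^pG_tf\,dq+\int_{\wt\tau}^\infty D^pG_t\,(f-\wt f)\,dq\Big|\leq CA\varrho(t)n^{-1/2}.
\end{equation}

In the first integral, $D^p$ has constant sign, $G_t\geq1/2$ and $f\geq\underline f$. Also $|D|\geq m/2$ on a subinterval of length $\Delta/4$. Its absolute value is therefore at least $cm^p\Delta$.

In the second integral, Lemma \ref{lem:edge}(b) lets us subtract from $f-\wt f$ its Taylor polynomial of degree $\lceil\gamma\rceil-1$ at $\wt\tau$. Nothing is subtracted if $\gamma=0$. The remainder is at most $C|q-\wt\tau|^\gamma$ in absolute value, so the integral is bounded by
\[
C\int_0^\infty(m+tx)^p(tx)^\gamma|G(x)|\,t\,dx\leq C(m+h)^ph^{1+\gamma}.
\]
This proves (\ref{key}).

\medskip
\noindent\emph{Step 3: $\Delta\leq Cb_k$ in case $k\geq1$.} Suppose that $\Delta\geq b=b_k$, and use (\ref{key}) with $p=2$ and $t=\Delta$. The first term on the right is at most $C\zeta m^2\Delta$. For a small constant $\zeta$ it is absorbed by the left side, which leaves
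\[
m\Delta\leq C\varrho(\Delta)n^{-1/2}\leq C(b/n)^{1/2}(\Delta/b)^{3/4}.
\]
If $k=1$, then $m\geq a_0$, and hence $(\Delta/b)^{1/4}\leq C(nb)^{-1/2}\leq C$. If $k=2,3$, then $m\geq\kappa\Delta/2$ gives $(\Delta/b)^{5/4}\leq C(nb^3)^{-1/2}\leq C$.

\medskip
\noindent\emph{Step 4: the rates.} If $b_k>s$, then $b_k$ is the first term of $r_k$ and we are done. Otherwise $b_k=s$. Take $t=\max\{s,\Delta\}$, so that $t\leq Cs$ and $\varrho(t)\leq Cs^{1/2}$. Put
\[
v_1=v_2=(s/n)^{1/2},\qquad v_3=(s^3/n)^{1/2}.
\]
Then $v_k^{1/k}$ is the second term of $r_k$.

For $k=1$, use (\ref{key}) with $p=2$ and $a_0\leq m\leq2B$. For $k=2,3$, use it with $p=k-1$, multiply by $(\Delta/m)^p$, and recall that $\Delta/m\leq2/\kappa$. The choice $p=1$ is allowed for $k=2$ because $D$ then vanishes at an endpoint of $[\tau,\wt\tau]$. In all three cases we obtain
\[
\Delta^k\leq C(\Delta+h)^{k-1}h^{1+\gamma}+CA_\zeta v_k .
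\]
Since $h\leq1$, Young's inequality yields
\begin{equation}\label{final}
\Delta^k\leq C(\zeta s)^{k+\gamma}+CA_\zeta v_k .
\end{equation}

The ratio $s^{k+\gamma}/v_k$ is a constant multiple of $n^{\omega}$ for some real $\omega$. If $\omega\leq0$, take $\zeta=1$ to get $\Delta^k\leq Cv_k$. If $\omega>0$, take $\zeta=\min\{1,C_2(\log n)^{-3/2}\}$, with $C_2$ so large that $A_\zeta\leq Cn^{\omega/2}$. Then $A_\zeta v_k\leq Cn^{-\omega/2}s^{k+\gamma}\leq Ch_n^{k+\gamma}$, and (\ref{final}) gives $\Delta\leq Ch_n^{1+\gamma/k}$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Proposition \ref{prop:lower}}}

Take $L=0$, and let $U_i$ be standard normal and independent of $Q_i$. Let $\tau_*$ be the midpoint of $\mathbb T$. For $k=0$, take the kinks $g=\kappa(q-\tau_*)_+$ and $\wt g=\kappa(q-\tau_*-\Delta)_+$. For $k\geq1$, both laws share the function $D$:
\[
\begin{array}{llll}
k=1: & D(q)=a_0+\kappa(q-\tau_*), & \tau=\tau_*, & \wt\tau=\tau_*+\Delta;\\
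k=2: & D(q)=\kappa(q-\tau_*), & \tau=\tau_*, & \wt\tau=\tau_*+\Delta;\\
k=3: & D(q)=\kappa(q-\tau_*), & \tau=\tau_*-\Delta/2, & \wt\tau=\tau_*+\Delta/2.
\end{array}
\]
For small $\Delta$ these parameters lie in $\Theta$ and have the required types. It suffices to find suitable densities when $\Delta$ is a small multiple of the largest term of $r_k$. We treat the terms in turn. Steps 1 and 2 use one Lipschitz density $f\in\mathcal F$, such as $f_*$, for both laws.

\medskip
\noindent\emph{Step 1: the first terms.} The pair $(Y_i,W_i)$ is obtained from $(Y_i,Q_i)$ by adding independent noise. Hence the Kullback--Leibler divergence per observation is at most $\frac12\int(g-\wt g)^2f$. This is at most $C\Delta^2$ for $k=0$, $C\Delta$ for $k=1$, and $C\Delta^3$ for $k=2,3$. The last bound is the calculation of Hidalgo \textit{et al.} (2022). Pinsker's inequality completes the step.

\medskip
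\noindent\emph{Step 2: the second terms.} The second term of $r_k$ is a weighted geometric mean of $s$ and the first term. When it is the largest term, it is therefore at most $s$, and we may assume $\Delta\leq s$.

Given $Q_i=q$, the density of $(W_i,Y_i)$ at $(w,y)$ in the two regimes is
\[
N_0(q)=\phi_s(w-q)\phi(y),\qquad N_1(q)=\phi_s(w-q)\phi(y-D(q)).
\]
The densities $\mathsf p$ and $\wt{\mathsf p}$ of one observation satisfy
\[
\mathsf p-\wt{\mathsf p}=\int_\tau^{\wt\tau}(N_1-N_0)f\,dq .
\]
Let $x=(w-\tau)/s$ and $\mathcal E=\exp(-x^2/2-y^2/2+C|x|+C|y|)$. For $k=1$ we have $|\mathsf p-\wt{\mathsf p}|\leq C\Delta\mathcal E/s$. For $k=2,3$, write $(N_1-N_0)f=(q-\tau_*)F(q)$, where
\[
F(q)=-\kappa f(q)\phi_s(w-q)\int_0^1\phi'(y-vD(q))\,dv .
\]
On $[\tau,\wt\tau]$, the function $F$ is bounded by $C\mathcal E/s$ and has Lipschitz constant at most $C\mathcal E/s^2$. Thus $|\mathsf p-\wt{\mathsf p}|\leq C\Delta^2\mathcal E/s$ for $k=2$. For $k=3$ we have $\int_\tau^{\wt\tau}(q-\tau_*)dq=0$, so $|\mathsf p-\wt{\mathsf p}|\leq C\Delta^3\mathcal E/s^2$.

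Integrating $N_0f$ over $[\tau-s\min\mathbb T,\tau]\subset[0,1]$ shows that $\mathsf p\geq c\exp(-x^2/2-y^2/2-|x|)$. Hence $\iint\mathcal E^2/\mathsf p\,dw\,dy\leq Cs$. The divergence $\iint(\mathsf p-\wt{\mathsf p})^2/\mathsf p$ is therefore at most
\[
C\Delta^2/s,\qquad C\Delta^4/s,\qquad C\Delta^6/s^3
\]
for $k=1,2,3$. It dominates the Kullback--Leibler divergence, and Pinsker's inequality applies again.

\medskip
\noindent\emph{Step 3: the third terms.} Here $s>0$. We use Lemma \ref{lem:mask} with
\[
l=\lceil\gamma\rceil+4,\qquad K=\lceil2\log n\rceil,\qquad\lambda=3\{lK(1+\kappa^2)\}^{1/2}/s .
\]
Let $u$ be the resulting function and $u^-(x)=u(-x)$. Put $h=(K\lambda)^{-1}\asymp h_n$ and $\Delta=c_1h^{1+\gamma/k}$, where $c_1<1$ is a small constant.

Define a signed measure on $[\tau,\wt\tau]$ by
\[
\Lambda(dq)=c_*\I\{\tau<q\leq\wt\tau\}\,dq-\I\{k\geq2\}\,c_*\Delta\,\epsilon_{\tau_*}(dq).
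\]
Its total variation is at most $2\Delta$, and it annihilates polynomials of degree less than $k-1$. Give the two laws the densities
\[
f=\frac{f_*-\Lambda*u}{Z},\qquad\wt f=\frac{f_*-\Lambda*u^-}{Z},\qquad Z=1-\Lambda(\mathbb R)\in[1-c_1,1].
\]

We first check that $f,\wt f\in\mathcal F$. Both integrate to one. Taylor's formula, Lemma \ref{lem:mask}(a) and $\lambda\geq2$ give, for $0\leq i\leq\lceil\gamma\rceil$,
\[
|(\Lambda*u)^{(i)}(x)|\leq C\Delta^k\sup_{q\in[\tau,\wt\tau]}|u^{(i+k-1)}(x-q)|\leq Cc_1h^{\gamma-i}e^{-|x|}.
\]
The same holds for $u^-$. For $\gamma>0$, use the bound with $i=\lceil\gamma\rceil$ for increments shorter than $h$, and with $i=\lceil\gamma\rceil-1$ for longer ones. It follows that both perturbations have H\"older norm at most $Cc_1$, and this is immediate for $\gamma=0$. They are also bounded by $Cc_1f_*$. So $f,\wt f\in\mathcal F$ when $c_1$ is small.

Next we compare the laws. The function $\Lambda*u$ is supported on $[\tau,\infty)$, which is the upper regime of $P$. The function $\Lambda*u^-$ is supported on $(-\infty,\wt\tau]$, which is the lower regime of $\wt P$. For $k\geq2$ we have $N_1(\tau_*)=N_0(\tau_*)$, so in every case $\int_\tau^{\wt\tau}(N_1-N_0)f_*\,dq=\int(N_1-N_0)\,d\Lambda$. Therefore
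\begin{equation}\label{diff}
Z(\mathsf p-\wt{\mathsf p})=\int N_1\,d\{\Lambda*(\epsilon_0-u)\}-\int N_0\,d\{\Lambda*(\epsilon_0-u^-)\}.
\end{equation}

Under $N_j(q)$, the vector $(W_i/s,Y_i)$ is Gaussian with identity covariance. Its mean moves along a line at speed $1/t_j$ as $q$ varies, where $t_0=s$ and $t_1=(s^{-2}+\kappa^2)^{-1/2}$. Rotating this line to a coordinate axis shows that, for every finite signed measure $\Gamma$,
\[
\Big\|\int N_j\,d\Gamma\Big\|_{L^1(\mathbb R^2)}=\|\Gamma*\phi_{t_j}\|_{L^1(\mathbb R)} .
\]
Since $s\leq1$, we have $\lambda t_j\geq3(lK)^{1/2}$. Lemma \ref{lem:mask}(b) and (\ref{diff}) now give $\|\mathsf p-\wt{\mathsf p}\|_1\leq Ce^{-K}\leq Cn^{-2}$. Hence $d_{TV}(P^n,\wt P^n)\leq C/n$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{th:est}}}

Work on the event that the true $\xi$ lies in $\mathcal C_n$. Under $\mathcal P_C$ the selected element is then continuous, and case $k=0$ of Proposition \ref{prop:upper} applies. Under $\mathcal P_J$ and $\mathcal P$, cases $k=1$ and $k=3$ apply.

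For the lower bounds, take the pair of Proposition \ref{prop:lower} and any $r<(\wt\tau-\tau)/2$. No estimate is within $r$ of both thresholds. The two error probabilities therefore sum to at least $3/4>2\eta$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{th:test}}}

The size bound is Proposition \ref{prop:upper}(a). Suppose that the true $\xi$ lies in $\mathcal C_n$ and the test does not reject. Then $\mathcal C_n$ contains a continuous $\wt\xi$, and
\[
|a|=|D(\tau)-\wt D(\wt\tau)|\leq C\|\alpha-\wt\alpha\|+B|\tau-\wt\tau|\leq Cr_2 .
\]
This proves (a), after enlarging $C$. For (b), take the pair with $k=2$. The power at $\wt P$ is at most $\eta+1/4<1/2$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem \ref{th:cs}}}

When the true $\xi$ lies in $\mathcal C_n$, Proposition \ref{prop:upper}(b) places every point of $\widehat{\mathbb T}_n$ within $Cr_k$ of $\tau$. For the converse, take the pair of Proposition \ref{prop:lower}, for which $P\in\mathcal Q_k$. Under $P$, the given set contains $\tau$ with probability at least $1-\eta$, and $\wt\tau$ with probability at least $3/4-\eta$. It contains both with probability at least $3/4-2\eta>1/4$. \hfill$\blacksquare$

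\subsection{\textbf{Proof of Theorem \ref{th:known}}}

If $\wt f=f$, the second integral in (\ref{split}) is zero. The first terms on the right of (\ref{key}) and (\ref{final}) are then absent, and $\zeta=1$ gives $\Delta^k\leq Cv_k$ in Step 4. Steps 1 and 2 in the proof of Proposition \ref{prop:lower} hold for any fixed Lipschitz $f\in\mathcal F$. So both propositions hold with the reduced rates, and the three preceding proofs apply unchanged. \hfill$\blacksquare$

\section{\textbf{AUXILIARY LEMMAS}}

\begin{lemma}\label{lem:max}
Under Assumptions \ref{A1} and \ref{A2}, $E\,\mathbb S_n(\xi)\leq C_0$ at the true $\xi$. The constant $C_0$ depends only on $B$ and $H$.
\end{lemma}

\noindent\textbf{Proof.} Fix $j$ and let $Z_i=Y_i^j/(1+W_i^2)$. We have $E(Y_i^{2j}|Q_i,V_i)\leq C(1+Q_i^4)$ and $Q_i=W_i-sV_i$. Hence $E(Z_i^2|Q_i,V_i)\leq C(1+V_i^4)$. Since $f\leq H$, conditioning on $V_i$ gives
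\[
E\big(Z_i^2\,\I\{|W_i-\tau|\leq d\}\big)\leq C\min\{d,1\},\qquad0<d\leq\infty .
\]
Symmetrize with independent signs, condition on the data, and order the observations in $[\tau-d,\tau+d]$ by $W_i$. A sum over an interval is then a difference of two partial sums of a martingale. Doob's inequality gives
\[
E\sup_{I:\,d(I,\tau)\leq d}n^{1/2}|\widehat\nu_j(I)-\nu_j(I;\xi)|\leq C\min\{d,1\}^{1/2}.
\]
Bound $1/\varrho$ by the sum of the reciprocals of its three components. The component $1$ is handled by $d=\infty$. For $b=b_1,b_2$, group the intervals by $d(I,\tau)\leq b$ and $2^{i-1}b<d(I,\tau)\leq2^ib$, $i\geq1$. Their total contribution is at most $C\sum_{i\geq0}2^{i/2-3i/4}<\infty$. \hfill$\blacksquare$

\medskip
The next lemma removes the measurement error by the complex-variable device of Stefanski (1989).

\begin{lemma}\label{lem:probe}
Let $\xi,\wt\xi\in\mathcal C_n$, and let $t\in(0,1]$ satisfy $t\geq\max\{s,|\tau-\wt\tau|\}$. Let $\Phi$ be entire with $|\Phi(x+\mathrm iy)|\leq A\exp(-x^2/16+y^2/4)$, and put $\psi(q)=\Phi((q-\wt\tau)/t)$. Then, for $j=0,1,2$,
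\[
\Big|\int\psi\,(\mu_jf-\wt\mu_j\wt f)\,dq\Big|\leq CA\varrho(t)n^{-1/2}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $V$ and $V^\circ$ be independent standard normal variables, and put $\psi^\sharp(w)=E\psi(w+\mathrm isV^\circ)$. The law of $V+\mathrm iV^\circ$ is rotation invariant. So the mean value property gives $E\psi^\sharp(q+sV)=\psi(q)$, where integrability holds because $s\leq t$. The integral in the lemma therefore equals
\[
\int\Psi\,d\{\nu_j(\cdot;\xi)-\nu_j(\cdot;\wt\xi)\},\qquad\Psi(w)=(1+w^2)\psi^\sharp(w).
\]
Cauchy's estimate on unit circles gives $|\Phi'(x+\mathrm iy)|\leq CA\exp(-x^2/32+y^2/3)$. With $x=(w-\wt\tau)/t$, it follows that
\[
|\Psi(w)|+t|\Psi'(w)|\leq CA(1+x^2)e^{-x^2/32}.
\]
The interval $I$ between $\wt\tau$ and $w$ lies within $t(1+|x|)$ of both thresholds. By the definition of $\mathcal C_n$ and (\ref{rho}),
\[
|\nu_j(I;\xi)-\nu_j(I;\wt\xi)|\leq2M(1+|x|)\varrho(t)n^{-1/2}.
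\]
Integration by parts finishes the proof. \hfill$\blacksquare$

\medskip
The following function has width $\zeta$ to the right of the origin, at a cost of $\exp(C\zeta^{-2/3})$. Deconvolving an ordinary kernel of the same width costs $\exp(C\zeta^{-2})$. The gain is akin to the finer resolution of polynomials at the end of an interval, which is expressed by Markov's inequality for polynomials.

\begin{lemma}\label{lem:edge}
For each $\zeta\in(0,1]$ there is an entire function $G$, real on $\mathbb R$, with the following properties. The constants do not depend on $\zeta$.

(a) $G\geq1/2$ on $[-1,0]$.

(b) $\int_0^\infty x^iG(x)dx=0$ for $i=0,\dots,\lceil\gamma\rceil+1$, and $\int_0^\infty x^v|G(x)|dx\leq C\zeta^{v+1}$ for $0\leq v\leq\gamma+2$.

(c) For $z=x+\mathrm iy$, $(1+|z|)^2|G(z)|\leq A_\zeta\exp(-x^2/16+y^2/4)$, where $A_\zeta=\exp(C_1\zeta^{-2/3})$.
\end{lemma}

\noindent\textbf{Proof.} Let $\chi$ be a smooth even probability density supported in $[-1/2,1/2]$, and put
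\[
\Upsilon(z)=\int\cos(v\sqrt z)\,\chi(v)\,dv .
\]
This function is entire, $|\Upsilon(z)|\leq\exp(|z|^{1/2}/2)$, and $\Upsilon\geq1$ on $(-\infty,0]$. On the positive axis it is the Fourier transform of $\chi$ at $\sqrt x$, so it decays faster than any power.

For $\zeta\in[0,1]$, let $\pi_\zeta$ be the orthogonal polynomial of degree $\lceil\gamma\rceil+2$ for the weight $\Upsilon(x)^2\exp(-\zeta^2x^2/8)$ on $(0,\infty)$. All its zeros are positive. We may thus normalize it by $\pi_\zeta(0)=1$, and then $\pi_\zeta\geq1$ on $(-\infty,0]$. The moments of the weight are continuous in $\zeta\in[0,1]$, and its Hankel matrices are positive definite. So the coefficients of $\pi_\zeta$ are continuous in $\zeta$, and hence bounded. Define
\[
G(z)=\pi_\zeta(z/\zeta)\,\Upsilon(z/\zeta)^2\exp(-z^2/8).
\]
Part (a) holds since $e^{-1/8}>1/2$. Part (b) follows on substituting $x=\zeta x'$.

For (c), we have $|\pi_\zeta(z/\zeta)\Upsilon(z/\zeta)^2|\leq C\exp(2|z/\zeta|^{1/2})$. Young's inequality gives $2|z/\zeta|^{1/2}\leq|z|^2/32+C\zeta^{-2/3}$. Finally, $(1+|z|)^2\leq C\exp(|z|^2/32)$ and $|\exp(-z^2/8)|=\exp((y^2-x^2)/8)$. \hfill$\blacksquare$

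\medskip
The last lemma constructs a function on the positive axis that Gaussian noise makes nearly indistinguishable from a unit mass at zero. It is a moment-matching construction in the tradition of Lepski \textit{et al.} (1999). Laguerre polynomials also appear in the lower bounds of Jana \textit{et al.} (2020) for a different mixture problem.

\begin{lemma}\label{lem:mask}
Let $l\geq2$ and $K\geq1$ be integers, and let $\lambda>0$. There is a function $u\in C^{l-2}(\mathbb R)$ that vanishes on $(-\infty,0]$, integrates to one, and satisfies the following.

(a) $|u^{(i)}(x)|\leq C_l(K\lambda)^{i+1}e^{-\lambda|x|/2}$ for $0\leq i\leq l-2$, where $C_l$ depends only on $l$.

(b) $\|\phi_t-u*\phi_t\|_1\leq2^le^{-K}$ whenever $\lambda t\geq3(lK)^{1/2}$.
\end{lemma}

\noindent\textbf{Proof.} Let $\mathsf e(x)=\lambda e^{-\lambda x}\I\{x>0\}$. For an integer $J\geq1$, the binomial formula gives
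\[
u_J:=\epsilon_0-(\epsilon_0-\mathsf e)^{*J}=\sum_{i=1}^J\binom Ji(-1)^{i-1}\mathsf e^{*i}=\lambda e^{-\lambda x}\mathcal L_{J-1}^{(1)}(\lambda x)\,\I\{x>0\},
\]
where $\mathcal L_N^{(v)}(x)=\sum_{i=0}^N\binom{N+v}{N-i}(-x)^i/i!$ is the Laguerre polynomial. We use two classical facts, valid for $x,v\geq0$:
\[
\frac{d}{dx}\big\{e^{-x}\mathcal L_N^{(v)}(x)\big\}=-e^{-x}\mathcal L_N^{(v+1)}(x),\qquad|\mathcal L_N^{(v)}(x)|\leq\binom{N+v}{N}e^{x/2}.
\]
The first follows from the series, and the second is formula 22.14.13 of Abramowitz and Stegun (1964). Since $\binom{J+i}{i+1}\leq J^{i+1}$, they give
\begin{equation}\label{lag}
|u_J^{(i)}(x)|\leq(J\lambda)^{i+1}e^{-\lambda x/2},\qquad x>0 .
\end{equation}

Let $u=u_K^{*l}$. It integrates to one because $u_K$ does. It is a linear combination of the gamma densities $\mathsf e^{*i}$ with $i\geq l$, so it belongs to $C^{l-2}(\mathbb R)$. Expanding the $l$th power yields
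\[
u=\sum_{j=1}^l\binom lj(-1)^{j-1}u_{jK},\qquad\epsilon_0-u=\sum_{j=1}^l\binom lj(-1)^{j-1}(\epsilon_0-\mathsf e)^{*jK}.
\]
The first identity and (\ref{lag}) prove (a).

For (b), integration by parts gives $(\epsilon_0-\mathsf e)*\phi_t=\lambda^{-1}\mathsf e*\phi_t'$. Also $\|\phi_t^{(J)}\|_1\leq t^{-J}(J!)^{1/2}$, because the $J$th Hermite polynomial has second moment $J!$ under the standard normal law. For $K\leq J\leq lK$ it follows that
\[
\|(\epsilon_0-\mathsf e)^{*J}*\phi_t\|_1\leq\lambda^{-J}\|\phi_t^{(J)}\|_1\leq\Big(\frac{J^{1/2}}{\lambda t}\Big)^J\leq3^{-J}\leq e^{-K}.
\]
The second identity now proves (b). \hfill$\blacksquare$

\end{document}
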